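# Lazy Online Gradient Descent Can Be Dimension-Free with Linearly Many Facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many facets a polytope needs for Lazy Online Gradient Descent to have small regret on it. Suppose each cost function varies by at most $1$ over the domain. The optimally tuned regret is then asymptotic to $\kappa\sqrt N$, where $\kappa/\sqrt2$ is the ratio of circumradius to width. We prove that as $d\to\infty$ and $F/d\to\infty$, the least $\kappa$ among $d$-dimensional polytopes with at most $F$ facets is
$$\frac{\sqrt2}{1+\sqrt{1-F^{-2/d}}}+o(1).$$
There is a sharp threshold at $\sqrt2$. Every larger constant is achieved with $O(d)$ facets, and every smaller constant needs exponentially many. The same threshold holds for the ratio of diameter to width. We also find the order of the best regret for every $F>d$, both for Gradient Descent and for arbitrary algorithms.

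## 1 Introduction

Anderson and Leith (2020) analyse Lazy Online Gradient Descent under *intrinsic* bounds, which limit how much a cost function varies over the domain. On a polytope of diameter $D$ and width $W$ they obtain $O((D/W)\sqrt N)$ regret. Against i.i.d costs with suboptimality gap $\Delta$ they obtain $O((D/W)^2/\Delta)$ pseudo-regret. Thus a small ratio $D/W$ gives good bounds, while a small number of facets makes the projection step tractable.

These two properties appear to conflict. The regret bounds for all their examples grow at least like the square root of the dimension. They also remark that the roundness which helps on the permutahedron is what gives it exponentially many facets. In this paper we ask whether the conflict is real. *How small can the regret be on a polytope with a given number of facets?*

For centrally symmetric polytopes the answer is classical. A bounded ratio $D/W$ makes the polytope resemble a ball, and this takes exponentially many facets. Without symmetry the answer is very different. We show that $O(d)$ facets bring the regret within a factor $2+\varepsilon$ of the regret on the Euclidean ball, which is the best of all domains. Improving on the factor $2$ takes exponentially many facets, and we find the exact exponent.

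### 1.1 Related Work

Approximating the ball by polytopes is well studied. See Bárány and Füredi (1988) and Barvinok (2014). Those results compare the circumradius to the inradius. They do not answer our question, since the width of a nonsymmetric body can exceed its inradius by a factor of order $\sqrt d$. Gluskin and Litvak (2008) study the asymmetry of polytopes with few vertices. Lassak (2017) approximates a given body while preserving either its width or its diameter. Milo (2026) relates face numbers to the mean width, rather than the minimal width.

Tikhomirov (2015) proves a sharp bound for approximating the ball with at most $2d$ vertices. By polarity and Steinhagen's inequality this implies the lower bound for Gradient Descent in our Theorem 4. We give a different proof that also yields a bound for all algorithms.

The width of $\mathcal P$ is the inradius of the difference body $\mathcal P-\mathcal P$. So the closest positive results are those of Kashin (1977), that a sum of two rotated cubes can be within a constant factor of a ball, and of Ben-Tal and Nemirovski (2001), that the ball is close to a projection of a polytope with few facets. Neither concerns difference bodies. To our knowledge the threshold and the formula above are new.

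We borrow several ideas. The positive part of the ball underlies the small bodies of constant width of Arman et al. (2024). The correction step in Lemma 2 resembles the truncation argument of Lyubarskii and Vershynin (2010). Lemma 5 combines random coverings (Wyner, 1967) with the expurgation method of coding theory. Lemma 6 uses Maurey's sampling argument (Pisier, 1981).

### 1.2 Summary and Contribution

Theorem 1 identifies the exact regret constant of Gradient Descent. This makes our question geometric.

Section 2 proves the main result, Theorem 2. It uses two constructions. The first approximates the positive part of the ball in Hausdorff distance with $O(d)$ facets. The second takes its facet normals from a random spherical code.

Section 3 covers every $F>d$ up to constant factors. For $\tau=F/(F-d)$ the best constant has order $\sqrt\tau$ for Gradient Descent and order $\sqrt{\log(2\tau)}$ for arbitrary algorithms.

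Section 4 compares examples and treats i.i.d costs. Section 5 discusses computation and open problems.

## Terminology and Problem Setup

The domain $\mathcal P\subset\mathbb R^d$ is a polytope with nonempty interior. Write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for the unit ball. A vector $x$ has components $x(i)$ and positive and negative parts $x_\pm\ge0$, so $x=x_+-x_-$. Inequalities between vectors are componentwise.

The support function is $h_{\mathcal P}(\ell)=\max_{x\in\mathcal P}\ell\cdot x$. We write
$$W_\ell=h_{\mathcal P}(\ell)+h_{\mathcal P}(-\ell),\qquad W=\min_{\|\ell\|=1}W_\ell .$$
The circumradius $R$ is the radius of the smallest ball containing $\mathcal P$. The centre of that ball lies in $\mathcal P$. We have $W\le 2R$, and Jung's theorem gives $\sqrt2R\le D$.

On turn $n$ the player selects $x_n\in\mathcal P$ and then sees the cost vector $b_n$. A cost vector $b$ is *admissible* if $W_b\le1$. This is the intrinsic bound of Anderson and Leith with $L_\infty=1$. The largest norm of an admissible vector is $1/W$. The worst-case regret is
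$$\mathrm{Reg}_N=\sup_{b_1,\dots,b_N\text{ admissible}}\ \max_{x\in\mathcal P}\ \sum_{n=1}^Nb_n\cdot(x_n-x).$$

Write $\mu_K$ for the expected maximum of $K$ independent standard Gaussians. Appendix B shows $\mu_K\ge\sqrt{\lfloor\log_2K\rfloor/\pi}$.

### Lazy Online Gradient Descent

The algorithm has a parameter $\eta>0$ and a base point $y_1$, which we take in the interior of $\mathcal P$. For $\Pi_{\mathcal P}$ the Euclidean projection, it plays
$$x_1=y_1,\qquad x_{n+1}=\Pi_{\mathcal P}\Big(y_1-\eta\,\frac{b_1+\dots+b_n}{\sqrt n}\Big).$$
The following is proved in Appendix A. The upper bound is standard.

**Theorem 1.** For $\|\mathcal P\|=\max_{x\in\mathcal P}\|x-y_1\|$, Gradient Descent satisfies
$$\lim_{N\to\infty}\frac{\mathrm{Reg}_N}{\sqrt N}=\frac{\|\mathcal P\|^2}{2\eta}+\frac{\eta}{W^2}.$$
The infimum of the right-hand side over $\eta$ and $y_1$ is $\kappa(\mathcal P)=\sqrt2\,R/W$.

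Note that $1/\sqrt2\le\kappa(\mathcal P)\le D/W$, and that $1/\sqrt2$ is the value for a ball. Write $\kappa(d,F)$ for the infimum of $\kappa(\mathcal P)$ over polytopes in $\mathbb R^d$ with at most $F$ facets.

## 2 Regret and the Number of Facets

**Theorem 2.**

(a) For all $F>d\ge2$ we have
$$\kappa(d,F)\ge\frac{\sqrt2}{1+\sqrt{1-F^{-2/(d-1)}}}.$$

(b) There is an absolute constant $C$ such that, for every $d$ and $\varepsilon\in(0,1)$, some polytope in $\mathbb R^d$ with at most $e^{C/\varepsilon^4}d$ facets has $\kappa\le D/W\le\sqrt2+\varepsilon$.

(c) If $d\to\infty$ and $F/d\to\infty$ then
$$\kappa(d,F)=\frac{\sqrt2}{1+\sqrt{1-F^{-2/d}}}+o(1).$$

By (a), a polytope with $\kappa\le\sqrt2-\varepsilon$ has at least $e^{\varepsilon^2(d-1)/4}$ facets. The same then holds if $D/W\le\sqrt2-\varepsilon$. Together with (b) this gives the threshold for both quantities.

### Proof Outline

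Scale so that $R=1$. If the width is $1+r$ then each facet hyperplane is at distance at least $r$ from the circumcentre. The caps cut off by the facets cover the sphere, and counting them gives (a). To match this count we need a polytope that reaches almost to the sphere directly opposite each of its nearest facets.

For $r=0$ the model is $\mathbb B\cap\mathbb R^d_+$. Its width in a unit direction $\ell$ is $\|\ell_+\|+\|\ell_-\|\ge1$. We cannot afford tangent planes along its curved boundary. Instead we take a bounded number of slightly tilted copies of each coordinate hyperplane. Together the tilts measure $\|x\|$ and exclude long vectors. They also exclude some vectors we want to keep, but a small push into the orthant repairs those. This is Lemmas 1 and 2.

For $r>0$ we cut the ball with random hyperplanes at distance $r$ from the origin. After we delete some normals, every small set of the remaining ones spans a large volume. This forces the body they cut from the ball to contain a rotated copy of $\mathbb B\cap\mathbb R^d_+$. We can also align one axis of that copy with any normal we choose, which raises the width bound from $1$ to $1+r$. This is Lemmas 3 to 6.

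We start with a form of the inequalities of Gordon (1985). See Appendix B.

**Theorem 3 (Gordon).** Let $T\subset\mathbb R^n$ be compact with all elements of norm at most $\sigma$. Let $G\in\mathbb R^{n\times d}$ and $\gamma\in\mathbb R^n$ have independent standard Gaussian entries. For each $\lambda\ge0$,
$$P\Big(\max_{\|x\|=1}\big|h_T(Gx)-\mathbb E\,h_T(\gamma)\big|>\sigma(\sqrt d+\lambda)\Big)\le2e^{-\lambda^2/2}.$$

**Lemma 1.** For all $d$ and $K$ there are vectors $g_{ik}\in\mathbb R^d$, with $i\le d$ and $k\le K$, such that the vector $M(x)$ with components $\max_kg_{ik}\cdot x$ satisfies
$$\big\|M(x)-\mu_K\|x\|\mathbf 1\big\|\le10\sqrt d\,\|x\|\qquad\text{for all }x\in\mathbb R^d.$$

*Proof.* Let the $g_{ik}$ be the rows of a standard Gaussian matrix $G$. For $w\in\mathbb R^d_+$, the function $z\mapsto\sum_iw(i)\max_kz(i,k)$ is the support function of a finite set of vectors of norm $\|w\|$. Its value at $Gx$ is $w\cdot M(x)$, and its Gaussian mean is $\mu_K\,w\cdot\mathbf 1$. Theorem 3 with $\lambda=2.5\sqrt d$ gives
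$$\big|w\cdot(M(x)-\mu_K\mathbf 1)\big|\le3.5\sqrt d\,\|w\|\qquad\text{for all unit }x,\tag{1}$$
except with probability $2e^{-25d/8}$.

Take a $\frac12$-net of the unit sphere with at most $5^d$ points. Since $4\cdot5^de^{-25d/8}<1$, some $G$ satisfies (1) for the positive and negative parts of every net point. For each net point $w$ and unit $x$ we then have $w\cdot(M(x)-\mu_K\mathbf 1)\le3.5\sqrt{2d}\le5\sqrt d$.

The norm of a vector is at most twice its largest inner product with a net point. This proves the lemma for unit $x$, and the general case follows by homogeneity. ∎

Next we use these vectors to tilt the coordinate hyperplanes.

**Lemma 2.** For each $\delta\in(0,\frac16]$ there is $K=e^{O(\delta^{-4})}$ with the following property. In every dimension $d$, some polytope $\mathcal Q\subset(1+\delta)\mathbb B$ is cut from $\mathbb R^d_+$ by $Kd$ inequalities and comes within distance $\delta$ of each point of $(1-\delta)\mathbb B\cap\mathbb R^d_+$. In particular
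$$h_{\mathcal Q}(\ell)\ge(1-\delta)\|\ell_+\|-\delta\|\ell\|\qquad\text{for all }\ell\in\mathbb R^d.\tag{2}$$

*Proof.* Choose $K=e^{O(\delta^{-4})}$ with $\mu_K\ge40/\delta^2$. Take the vectors from Lemma 1 and define
$$\mathcal Q=\Big\{x\ge0:\ x(i)\ge\frac{\delta}{10\sqrt d}\,(g_{ik}\cdot x-\mu_K)\text{ for all }i,k\Big\}.$$
The function $\xi(x)=(M(x)-\mu_K\|x\|\mathbf 1)/(10\sqrt d)$ is continuous and has $\|\xi(x)\|\le\|x\|$. Maximising over $k$ shows that $x\ge0$ lies in $\mathcal Q$ if and only if
$$x\ \ge\ \delta\,\xi(x)+\frac{\delta\mu_K}{10}\,(\|x\|-1)\,\frac{\mathbf 1}{\sqrt d}.\tag{3}$$

Suppose $x\in\mathcal Q$ and $\|x\|\ge1$. Take the inner product of (3) with $\mathbf 1/\sqrt d$ to get
$$\frac4\delta(\|x\|-1)\le(1+\delta)\|x\|\le2\|x\|.$$
Hence $\|x\|\le(1-\delta/2)^{-1}\le1+\delta$.

Now let $y\ge0$ have $\|y\|\le1-\delta$. The continuous map $x\mapsto y+\delta\,\xi(x)_+$ sends $\mathbb B$ into itself. By Brouwer's theorem it has a fixed point $x$. This point satisfies $x\ge0$ and $x\ge\delta\,\xi(x)$ and $\|x\|\le1$. Hence it satisfies (3) and lies in $\mathcal Q$. It also has $\|x-y\|\le\delta$.

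To get (2) take $y=(1-\delta)\ell_+/\|\ell_+\|$, or $y=0$ if $\ell_+=0$. ∎

We turn to the second construction. Fix $r\in(0,1)$ and write $s=\sqrt{1-r^2}$.

For a finite set $S$ of vectors, let $\mathrm{vol}(S)$ be the $|S|$-dimensional volume of the parallelepiped it spans. In any ordering, this is the product of the distances from each vector to the span of its predecessors. Call a set of unit vectors *spread* if each nonempty subset $S$ has $\mathrm{vol}(S)\ge s^{|S|-1}$.

**Lemma 3.** Suppose $\{u_1,\dots,u_t\}\subset\mathbb R^d$ is spread and $2t\le d$. There is an orthonormal basis $e_1,\dots,e_d$ with $e_1=u_1$ and $e_j\cdot u_j\ge s$ for all $j\le t$.

*Proof.* We may assume $t\ge2$. Let $H$ be the orthogonal complement of $u_1$ in $\mathrm{span}(u_1,\dots,u_t)$. Let $\mathcal Z$ be the compact convex set of matrices with columns $z_2,\dots,z_t\in H$ and operator norm at most $1$.

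Consider a probability vector $(w_2,\dots,w_t)$, and relabel so that $w_2\ge\dots\ge w_t$. The Gram–Schmidt process applied to $u_1,\dots,u_t$ gives orthonormal $z_2,\dots,z_t\in H$. The positive numbers $s_j=z_j\cdot u_j$ satisfy
$$s_2\cdots s_j=\mathrm{vol}(u_1,\dots,u_j)\ge s^{j-1}.$$
By the AM–GM inequality $s_2+\dots+s_j\ge(j-1)s$ for every $j$. Since the weights decrease, summation by parts gives $\sum_jw_j\,z_j\cdot u_j\ge s$.

Thus every probability vector admits such a matrix in $\mathcal Z$. By the minimax theorem a single $Z\in\mathcal Z$ has $z_j\cdot u_j\ge s$ for all $j\ge2$.

The matrix $I-Z^{T}Z$ is positive semidefinite. Since $d\ge2t$, it is the Gram matrix of some vectors $z_2',\dots,z_t'$ orthogonal to all the $u_j$. Then $e_1=u_1$ and $e_j=z_j+z_j'$ are orthonormal and have the required inner products. Extend them to a basis. ∎

The next lemma is the source of the exact constant.

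**Lemma 4.** Under the hypotheses of Lemma 3, the body
$$\mathcal K=\{x\in\mathbb B:\ u_j\cdot x\le r\text{ for all }j\le t\}$$
has width at least $1+r$.

*Proof.* Fix a unit vector $\ell$ and write $A=h_{\mathcal K}(\ell)$ and $B=h_{\mathcal K}(-\ell)$. Since $r\mathbb B\subset\mathcal K\subset\mathbb B$, both lie in $[r,1]$. Relabel so that $\alpha=\max_ju_j\cdot\ell$ is attained at $j=1$.

If $\alpha\le r$ then $\ell\in\mathcal K$, so $A=1$ and we are done. Otherwise $(r/\alpha)\ell\in\mathcal K$, and so
$$\alpha\ge r/A.\tag{4}$$

Use coordinates in the basis from Lemma 3. The $j$th coordinate of $u_j$ is at least $s$, so its other coordinates form a vector of norm at most $r$. Therefore
$$x\in\mathbb B\ \text{ and }\ x(j)\le0\quad\Longrightarrow\quad u_j\cdot x\le r.\tag{5}$$

Let $\beta=\|\ell_-\|$ and note that $\ell(1)=\alpha>0$. By (5) we have $-\ell_+/\|\ell_+\|\in\mathcal K$. Hence
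$$B^2\ge\|\ell_+\|^2=1-\beta^2.\tag{6}$$
If $\beta=0$ then $B=1$ and we are done.

Otherwise consider $x=re_1-s\,\ell_-/\beta$. It is a unit vector because $\ell_-(1)=0$. It has $u_1\cdot x=r$, and by (5) it satisfies the other constraints. Hence $A\ge\ell\cdot x=r\alpha+s\beta$. Combining this with (4) gives $s\beta\le(A^2-r^2)/A$. Since $r\le A\le1$ we get
$$\beta^2\le(A^2-r^2)\,\frac{1-r^2/A^2}{1-r^2}\le A^2-r^2.$$

Now (6) gives $A^2+B^2\ge1+r^2$. Since $(1-A^2)(1-B^2)\ge0$, we also have $A^2B^2\ge A^2+B^2-1\ge r^2$. Hence $(A+B)^2\ge1+r^2+2r$, as required. ∎

Next we find a covering of the sphere, of nearly optimal size, whose small subsets are all spread.

**Lemma 5.** Fix $\rho\in(0,r)$ and $t\in\mathbb N$. For all large $d$ there is a set $\mathcal U\subset\mathbb R^d$ of at most $s^{-d}$ unit vectors such that

1. each subset of at most $t$ elements is spread;
2. each unit vector $x$ has $u\cdot x\ge\rho$ for some $u\in\mathcal U$.

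*Proof.* Fix $\rho'\in(\rho,r)$. Put $s_2=\sqrt{1-\rho'^2}$ and $s_0=\sqrt{s\,s_2}$. Choose $s_1$ and an integer $m$ with
$$s<s_0<s_1<s_2,\qquad (s_1/s_0)^m>3/(\rho'-\rho).$$
Sample $\lfloor s_1^{-d}\rfloor$ independent uniform unit vectors.

Call a subset $S$ *bad* if it is minimal among nonempty sets with $|S|\le t$ and $\mathrm{vol}(S)<s^{|S|-1}$. Bad sets have at least two elements. Delete every vector that belongs to a bad set, and let $\mathcal U$ be what remains. Then property 1 holds.

Fix a unit vector $x$. We bound the probability that the cap $\{u:u\cdot x\ge\rho'\}$ misses $\mathcal U$. The cap has normalised measure $s_2^{d+o(d)}$. So the number of sampled vectors in it is binomial with mean $(s_2/s_1)^{d+o(d)}$. By the Chernoff bound, the probability that it contains fewer than $m$ is doubly exponentially small in $d$.

Suppose instead that the cap contains at least $m$ sampled vectors and all are deleted. Start with $U=\varnothing$. While $|U|<m$, choose a sampled vector $u\notin U$ in the cap and a bad set $S\ni u$, and replace $U$ with $U\cup S$. We claim each step multiplies $\mathrm{vol}(\{x\}\cup U)$ by at most $s_0^{|S\setminus U|}$. There are two cases. Both use that enlarging a subspace can only decrease distances to it.

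- If $S\cap U\neq\varnothing$, the factor is at most $\mathrm{vol}(S)/\mathrm{vol}(S\cap U)$. By minimality of $S$ this is less than $s^{|S\setminus U|}$.
- If $S\cap U=\varnothing$, add $u$ first. Its distance from the line through $x$ is at most $s_2$. So the factor is at most $s_2\,\mathrm{vol}(S)<s_2s^{|S|-1}\le s_0^{|S|}$, where we used $|S|\ge2$.

The process ends with a set $U$ of some size $k\in[m,m+t)$ such that
$$\mathrm{vol}(\{x\}\cup U)\le s_0^k.\tag{7}$$

For any $k$ fixed indices the left-hand side is a product $H_1\cdots H_k$ of successive distances. By rotation invariance these are independent, and $H_i^2$ has the $\mathrm{Beta}(\frac{d-i}2,\frac i2)$ distribution. In terms of the beta function $\mathrm B$,
$$\mathbb E\,H_i^{-(d-k-1)}=\frac{\mathrm B(\frac{k+1-i}2,\frac i2)}{\mathrm B(\frac{d-i}2,\frac i2)}=O(d^{\,i/2}).$$
By Markov's inequality (7) has probability at most $d^{O(1)}s_0^{kd}$. There are at most $s_1^{-kd}$ choices of indices. Summing over $k$, the cap misses $\mathcal U$ with probability at most $d^{O(1)}(s_0/s_1)^{md}$.

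Finally take a $(\rho'-\rho)$-net of the sphere with at most $(3/(\rho'-\rho))^d$ points. By the choice of $m$, with probability tending to $1$ the cap around every net point meets $\mathcal U$. This implies property 2. ∎

It remains to pass from small subsets of $\mathcal U$ to the whole set.

**Lemma 6.** For each $r\in(0,1)$ we have
$$\limsup_{d\to\infty}\ \kappa\big(d,\lfloor(1-r^2)^{-d/2}\rfloor\big)\le\frac{\sqrt2}{1+r}.$$

*Proof.* Fix $\rho\in(0,r)$ and $t\in\mathbb N$. For large $d\ge4t$, take $\mathcal U$ from Lemma 5 with $2t$ in place of $t$. Define
$$\mathcal P=\{x:\ u\cdot x\le r\text{ for all }u\in\mathcal U\}.$$
Property 2 gives $\mathcal P\subset(r/\rho)\mathbb B$, so $R\le r/\rho$.

Fix a unit vector $\ell$. By linear programming duality $\ell=(h_{\mathcal P}(\ell)/r)\,\bar u$ for some convex combination $\bar u$ of $\mathcal U$. Draw $t$ independent elements of $\mathcal U$ using the weights of this combination. Their average has mean squared distance at most $1/t$ from $\bar u$. So some $t$ elements have average within $1/\sqrt t$ of $\bar u$. Every $x\in\mathbb B$ that satisfies their constraints has
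$$\ell\cdot x\le h_{\mathcal P}(\ell)\Big(1+\frac1{r\sqrt t}\Big).$$

Do the same for $-\ell$. The chosen vectors number at most $2t$, so they form a spread set. Lemma 4 gives
$$1+r\le W_\ell\Big(1+\frac1{r\sqrt t}\Big).$$
This holds for all unit $\ell$, and so
$$\kappa(\mathcal P)\le\frac{\sqrt2}{1+r}\cdot\frac r\rho\Big(1+\frac1{r\sqrt t}\Big).$$
Take the limit superior in $d$, and then let $\rho\to r$ and $t\to\infty$. ∎

We can now assemble the main theorem.

*Proof of Theorem 2.* (a) Scale and translate so that the smallest ball containing $\mathcal P$ is $\mathbb B$. If $W\le1$ then $\kappa(\mathcal P)\ge\sqrt2$ and there is nothing to prove. Otherwise write $W=1+r$.

Each outer unit facet normal $u$ has $h_{\mathcal P}(u)\ge W-h_{\mathcal P}(-u)\ge r$. No unit vector is interior to $\mathcal P$. Hence the caps $\{x:u\cdot x\ge r\}$ cover the sphere. Each cap has area at most that of the hemisphere on the same base, which has radius $\sqrt{1-r^2}$. Therefore
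$$F\,(1-r^2)^{(d-1)/2}\ge1.\tag{8}$$
Solve for $r$ and substitute into $\kappa(\mathcal P)=\sqrt2/(1+r)$.

(b) Take $\mathcal Q$ from Lemma 2. It has at most $(K+1)d$ facets. Any two of its points have nonnegative inner product, so $D\le\sqrt2(1+\delta)$. For unit $\ell$, inequality (2) gives
$$W_\ell\ge(1-\delta)\big(\|\ell_+\|+\|\ell_-\|\big)-2\delta\ge1-3\delta.$$
For $\delta=\varepsilon/12$ we get $D/W\le\sqrt2+\varepsilon$.

(c) The difference $F^{-2/d}-F^{-2/(d-1)}$ tends to zero uniformly in $F$ as $d\to\infty$. So (a) gives the lower bound.

For the upper bound it is enough to consider subsequences along which $\sqrt{1-F^{-2/d}}$ converges to some $r^*\in[0,1]$. If $r^*=0$, use (b), which eventually applies for each fixed $\varepsilon$ because $F/d\to\infty$. If $r^*>0$ then each $r\in(0,r^*)$ eventually has $F\ge(1-r^2)^{-d/2}$. Apply Lemma 6 and let $r\to r^*$. ∎

## 3 Domains with Very Few Facets

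Here we cover the range between the simplex and the polytopes of Section 2. We also ask how much is lost by using Gradient Descent. Let $\kappa^*(d,F)$ be the infimum of $\limsup_N\mathrm{Reg}_N/\sqrt N$ over all online algorithms and all polytopes in $\mathbb R^d$ with at most $F$ facets.

**Theorem 4.** Let $F>d\ge1$ and $\tau=F/(F-d)$. With absolute implied constants,
$$\kappa(d,F)=\Theta\big(\sqrt\tau\big),\qquad \kappa^*(d,F)=\Theta\big(\sqrt{\log(2\tau)}\big).$$

Both lower bounds come from the following lemma. It says the domain contains an approximate copy of the problem with $\tau/4$ experts.

**Lemma 7.** Let $\mathcal P$ have at most $F$ facets and put $m=\lfloor\tau/4\rfloor+1$. There are vertices $v_1,\dots,v_m$ and affine functions $f_1,\dots,f_m$ such that $f_i\ge0$ and $\sum_if_i\le1$ on $\mathcal P$, and each $f_i(v_i)\ge3/4$.

*Proof.* Decreasing $F$ increases $\tau$, so we may assume there are exactly $F$ facets. Let them be given by affine inequalities $\phi_j\ge0$. Let $z$ maximise $\sum_j\log\phi_j$ over $\mathcal P$, and rescale so that each $\phi_j(z)=1/F$. Optimality of $z$ gives $\sum_j\nabla\phi_j=0$. Hence $\sum_j\phi_j=1$ everywhere. At a vertex at most $F-d$ of the $\phi_j$ are nonzero.

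We choose disjoint index sets $T_1,\dots,T_m$, each of size at most $F-d$. Before step $i$, the union $T$ of the earlier sets has $|T|\le(m-1)(F-d)\le F/4$. So the affine function $\sum_{j\in T}\phi_j$ is at most $1/4$ at $z$, and hence at some vertex $v_i$. Put $T_i=\{j\notin T:\phi_j(v_i)>0\}$ and $f_i=\sum_{j\in T_i}\phi_j$. ∎

*Proof of Theorem 4.* **Lower bounds.** Take the functions from Lemma 7. For independent random signs $\sigma_i$, the vector $b=\frac12\sum_i\sigma_i\nabla f_i$ is always admissible. Hence
$$\sum_i\|\nabla f_i\|^2=4\,\mathbb E\|b\|^2\le4/W^2.$$
For $c\in\mathcal P$ the circumcentre, Cauchy–Schwarz gives
$$\tfrac34m-1\le\sum_i\nabla f_i\cdot(v_i-c)\le2\sqrt m\,R/W.$$
If $m\ge4$ this gives $R/W\ge\sqrt m/4\ge\sqrt\tau/8$. If $m\le3$ then $\tau<12$, and $R/W\ge1/2\ge\sqrt\tau/8$. This bounds $\kappa$.

To bound $\kappa^*$, let the costs be independent copies of $b$. Every algorithm has expected total cost zero. By the central limit theorem and uniform integrability, its expected regret divided by $\sqrt N$ converges to
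$$\tfrac12\,\mathbb E\max_{x\in\mathcal P}\sum_i\gamma_if_i(x),$$
where the $\gamma_i$ are independent standard Gaussians.

Suppose $m\ge2$ and let $I$ be the index of the largest $\gamma_i$. The sum $\sum_i\gamma_i$ is independent of $I$. So given $I$, the variable $\gamma_I$ has mean $\mu_m$ and each other $\gamma_i$ has mean $-\mu_m/(m-1)$. Taking $x=v_I$ shows the limit is at least $\frac12(\frac34-\frac14)\mu_m=\mu_m/4$.

For any $m$ we can instead use random signs times a fixed vector $\ell$ with $W_\ell=1$. This gives the limit $1/\sqrt{2\pi}$. The two bounds together give $\kappa^*=\Omega(\sqrt{\log(2\tau)})$.

**Upper bounds.** Let $K$ be the constant in Lemma 2 for $\delta=1/6$. If $F-d\ge K$, put $k=\min\{d,\lfloor(F-d)/K\rfloor\}$ and take $\mathcal Q\subset\mathbb R^k_+$ from that lemma. Otherwise put $k=1$ and $\mathcal Q=[0,1]$, which also satisfies (2). In both cases $q=\lceil d/k\rceil=O(\tau)$.

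Partition the $d$ coordinates into nonempty blocks $I_1,\dots,I_k$ of size at most $q$. Let $\Sigma:\mathbb R^d\to\mathbb R^k$ sum each block, and define
$$\mathcal P=\{x\ge0:\ \Sigma x\in\mathcal Q\}.$$
The constraints $\Sigma x\ge0$ are redundant, so $\mathcal P$ has at most $F$ facets. Its points satisfy $\|x\|\le\|\Sigma x\|\le7/6$.

Given $b\in\mathbb R^d$, let $b',b''\in\mathbb R^k$ be the blockwise maxima of $b$ and $-b$. Then $h_{\mathcal P}(b)=h_{\mathcal Q}(b')$ and $h_{\mathcal P}(-b)=h_{\mathcal Q}(b'')$. Write
$$\|b\|_{2,\infty}^2=\sum_i\max_{j\in I_i}b(j)^2.$$
Both $\|b'\|$ and $\|b''\|$ are at most $\|b\|_{2,\infty}$, while $\|b'_+\|+\|b''_+\|\ge\|b\|_{2,\infty}$. So (2) gives
$$W_b\ge\tfrac12\|b\|_{2,\infty}\ge\frac{\|b\|}{2\sqrt q}.\tag{9}$$
Hence $\kappa(\mathcal P)=O(\sqrt q)=O(\sqrt\tau)$.

For $\kappa^*$, let $p\in(1,2]$ be conjugate to $p'=2+\log q$. The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$ (Ball, Carlen and Lieb, 1994). Hence
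$$\psi(x)=\frac1{2(p-1)}\sum_i\|x|_{I_i}\|_p^2$$
is $1$-strongly convex for the norm $(\sum_i\|x|_{I_i}\|_p^2)^{1/2}$. On $\mathcal P$ we have $0\le\psi\le1+\log q$. By (9), admissible costs have dual norm at most $2q^{1/p'}\le2e$. Lemma 8 in Appendix A now gives an algorithm with regret $O(\sqrt{N\log(2\tau)})$. ∎

## 4 Examples with Intrinsic Bounds

Table 1 compares our polytopes with familiar domains. The widths of the simplex and cube are computed in Appendix A of Anderson and Leith (2020). For the third row, a centrally symmetric polytope with $R=1$ has all facet hyperplanes at distance at least $W/2$ from its centre. So (8) holds with $r=W/2$.

| Domain in $\mathbb R^d$ | Facets | Regret constant $\kappa$ |
|---|---|---|
| Regular simplex | $d+1$ | $(1+o(1))\sqrt{d/2}$ |
| Cube | $2d$ | $\sqrt{d/2}$ |
| Any centrally symmetric polytope | $F$ | at least $\frac12\sqrt{(d-1)/\log F}$ |
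| Best polytope, Theorem 4 | $d+k$, with $1\le k\le d$ | $\Theta(\sqrt{d/k})$ |
| Polytope of Lemma 2 | $O_\varepsilon(d)$ | at most $\sqrt2+\varepsilon$ |
| Best polytope, Theorem 2 | $e^{\alpha d}$, with $\alpha>0$ fixed | $\sqrt2/(1+\sqrt{1-e^{-2\alpha}})+o(1)$ |
| Euclidean ball | not a polytope | $1/\sqrt2$ |

*Table 1: Coefficient of $\sqrt N$ in the worst-case regret of optimally tuned Gradient Descent.*

### 4.1 Discussion

The independence of dimension extends to i.i.d costs. Theorem 2 of Anderson and Leith gives pseudo-regret $O(LD+L^2D^2/\Delta)$ when the costs have norm at most $L$ and $\eta=D/2L$. The polytope of Lemma 2 with $\delta=1/6$ has $D\le2$ and $W\ge1/2$. So for admissible costs we can take $L=2$, and we have $\Delta\le1$. On this polytope with $O(d)$ facets, one tuning gives both $O(\sqrt N)$ regret and $O(1/\Delta)$ pseudo-regret, with absolute constants.

Theorem 4 shows exactly when dimension-free regret is possible. Some polytope with at most $F$ facets admits it if and only if $F-d=\Omega(d)$. For example $1.01d$ facets suffice in high dimension. The condition is the same for Gradient Descent as for the best algorithm. When it fails, the regret of Gradient Descent is exponentially larger as a function of $\tau$.

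## 5 Computational Cost

Projecting onto the polytope of Lemma 2 is a convex quadratic program with $d$ variables and $O(d)$ constraints. By Table 1, a centrally symmetric polytope with comparable regret needs exponentially many inequalities in the same $d$ variables.

The constant hidden in $O(d)$ is very large, and we have not tried to optimise it. Both constructions are also probabilistic. They show what the number of facets permits, and do not improve the regret on a prescribed domain such as the Birkhoff polytope.

### 5.1 Open Problems

We do not know the true dependence on $\varepsilon$ in Theorem 2(b). In particular we have not ruled out that $Cd$ facets give $\kappa=\sqrt2+o(1)$ for one absolute constant $C$.

Below the threshold we have found the exact exponent for $\kappa$, but only a lower bound on the exponent for $D/W$. It would also be useful to have an explicit family with $O(d)$ facets and bounded $D/W$.

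## References

- D. Anderson and D. Leith. Lazy Online Gradient Descent is Universal on Polytopes. arXiv:2004.01739, 2020.
- A. Arman, A. Bondarenko, F. Nazarov, A. Prymak and D. Radchenko. Small volume bodies of constant width. arXiv:2405.18501, 2024.
- K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115, 1994.
- I. Bárány and Z. Füredi. Approximation of the sphere by polytopes having few vertices. *Proc. Amer. Math. Soc.* 102, 1988.
- A. Barvinok. Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.*, 2014.
- A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001.
- E. Gluskin and A. Litvak. Asymmetry of convex polytopes and vertex index of symmetric convex bodies. *Discrete Comput. Geom.* 40, 2008.
- Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.
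- B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 1977.
- M. Lassak. Approximation of convex bodies by polytopes with respect to minimal width and diameter. arXiv:1703.10110, 2017.
- Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory* 56, 2010.
- T. Milo. Combinatorial Dvoretzky Theory. arXiv:2611.26253, 2026.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- S. Shalev-Shwartz. Online learning and online convex optimization. *Found. Trends Mach. Learn.* 4, 2012.
- K. Tikhomirov. On the distance of polytopes with few vertices to the Euclidean ball. *Discrete Comput. Geom.* 53, 2015.
- A. Wyner. Random packings and coverings of the unit $n$-sphere. *Bell System Tech. J.* 46, 1967.

## Appendix A: The Regret Constant

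Write $S_n=b_1+\dots+b_n$. The following is the usual bound for Follow-the-Regularised-Leader (see Shalev-Shwartz, 2012), in anytime form.

**Lemma 8.** Let $\psi:\mathcal P\to[0,\Psi]$ be continuous and $1$-strongly convex for some norm. Suppose admissible costs have dual norm at most $L$. Let $x_1\in\mathcal P$, and let $x_{n+1}$ minimise $S_n\cdot x+\sqrt n\,\psi(x)/\eta$ over $\mathcal P$. Then
$$\mathrm{Reg}_N\le1+\Big(\frac\Psi\eta+\eta L^2\Big)\sqrt N.$$

*Proof.* Let $\Phi_n$ be the minimum attained by $x_{n+1}$. Strong convexity and $\psi\ge0$ give
$$\Phi_{n+1}\ge\Phi_n+b_{n+1}\cdot x_{n+1}+\min_{a\ge0}\Big(\frac{\sqrt n}{2\eta}a^2-La\Big)=\Phi_n+b_{n+1}\cdot x_{n+1}-\frac{\eta L^2}{2\sqrt n}.$$
Admissibility gives $\Phi_1\ge b_1\cdot x_1-1$. We also have $\Phi_N\le\min_{x\in\mathcal P}S_N\cdot x+\Psi\sqrt N/\eta$. Sum over $n<N$ and use $\sum_{n<N}n^{-1/2}\le2\sqrt N$. ∎

*Proof of Theorem 1.* Translate so that $y_1=0$. The upper bound is Lemma 8 with $\psi(x)=\|x\|^2/2$ and $L=1/W$.

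For the lower bound, choose an admissible $b$ with $\|b\|=1/W$ and a point $v\in\mathcal P$ with $\|v\|=\|\mathcal P\|$. Write $N=M+T$ with $M$ even and $T=N^{2/3}+O(1)$.

On the first $M$ turns alternate the costs $b$ and $-b$. For odd $n<M$ we have $x_n=0$. Since $0$ is interior, we also have $x_{n+1}=-\eta b/\sqrt n$ once $n$ exceeds a constant. So the player pays $\eta\sqrt M/W^2+O(1)$ over these turns, while every fixed action pays zero.

On the last $T$ turns use the cost $-\sqrt M\,v/(\eta T)$, which is admissible for large $N$. After $i$ of these turns the unprojected action is $\frac iT\sqrt{M/(M+i)}\,v$, which lies in $\mathcal P$. So over these turns the player pays at least $-\sqrt M\|v\|^2/(2\eta)$, while $v$ pays $-\sqrt M\|v\|^2/\eta$. Hence
$$\mathrm{Reg}_N\ge\Big(\frac{\|\mathcal P\|^2}{2\eta}+\frac\eta{W^2}\Big)\sqrt M-O(1).$$
Since $M/N\to1$ this gives the limit.

The minimum over $\eta$ is $\sqrt2\|\mathcal P\|/W$. Since the circumcentre lies in $\mathcal P$, the infimum of $\|\mathcal P\|$ over interior base points is $R$. ∎

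## Appendix B: Probability

Theorem 3 is often stated for norms. We recall its derivation to show that symmetry of $T$ is not needed. For unit $x$ and $z\in T$, consider the Gaussian processes
$$X_{x,z}=z\cdot Gx,\qquad Y_{x,z}=z\cdot\gamma+\sigma\,x\cdot\gamma',$$
where $\gamma'\in\mathbb R^d$ is an independent standard Gaussian vector. We have
$$\mathbb E(Y_{x,z}-Y_{x',z'})^2-\mathbb E(X_{x,z}-X_{x',z'})^2=2(1-x\cdot x')(\sigma^2-z\cdot z').$$
This is nonnegative, and it vanishes when $x=x'$. Under these two conditions the Sudakov–Fernique and Gordon comparison inequalities give
$$\mathbb E\max_x\max_zX\le\mathbb E\max_x\max_zY,\qquad \mathbb E\min_x\max_zX\ge\mathbb E\min_x\max_zY.$$
The right-hand sides equal $\mathbb E\,h_T(\gamma)\pm\sigma\,\mathbb E\|\gamma'\|$, and $\mathbb E\|\gamma'\|\le\sqrt d$.

Both $\max_xh_T(Gx)$ and $\min_xh_T(Gx)$ are $\sigma$-Lipschitz functions of $G$. By Gaussian concentration, each deviates from its mean by more than $\sigma\lambda$ in a given direction with probability at most $e^{-\lambda^2/2}$. This proves Theorem 3.

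Finally we bound $\mu_K$. Let $j=\lfloor\log_2K\rfloor\ge1$. The $2^j$ variables $(\pm\gamma_1\pm\dots\pm\gamma_j)/\sqrt{2j}$ have pairwise mean squared differences at most $2$, which is the value for independent standard Gaussians. Their expected maximum is $\sqrt{j/\pi}$. The Sudakov–Fernique inequality gives $\mu_K\ge\sqrt{j/\pi}$.
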